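# Why Is the Shell Game $\mathbf{NC}^1$-Complete?

Claude

*Autonomous unpublished manuscript*

## Abstract

Following identical objects through a video is a basic test of whether a model can maintain state. Liu and Lee (2026) showed that this task is $\mathbf{NC}^1$-complete for five or more objects, using swap gadgets and Barrington's theorem. We give a simpler, self-contained proof. When the objects start on a diagonal, any permutation takes two moves, one along the rows and one along the columns, and a single coordinate keeps all objects apart during each move. One classical identity on 3-cycles then turns Boolean formulas into videos. For the upper bound, we compose maps that send each pixel to the nearest object. The same proof applies when only one target must be located.

## 1 Introduction

In the shell game, a viewer follows a ball hidden under one of several identical cups. Liu and Lee (2026) found that the Vision-Language Models they evaluated were close to chance on this task. They also identified a theoretical obstacle: tracking $k\ge5$ identical objects is $\mathbf{NC}^1$-complete. Fixed-depth, log-precision transformers lie in $\mathbf{TC}^0$ (Merrill and Sabharwal, 2023), so they cannot answer directly on videos of all lengths unless the two classes coincide.

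The original upper bound sorts the objects in every frame, matches consecutive frames, and verifies that each matching is a permutation. The original lower bound imports the hardness of the $S_5$ word problem over adjacent transpositions. It animates each transposition by two three-segment detours, which must stay clear of each other, of the other objects in the row, and of the objects parked outside the row.

Most of this work can be avoided. Objects in a row block one another, whereas objects on a diagonal each have a private row and a private column. A tracker also needs no matching between frames, because it can move to whichever object is nearest.

**Contributions.**

- We prove membership using one map per frame, without intermediate orderings or a bijectivity argument (Lemma 1).
- We realize every permutation by two straight moves that treat all objects alike, without generators or detours (Lemma 2). If one cites Barrington's theorem, as the original proof does, these two short lemmas already suffice.
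- We remove that citation too, by writing out Barrington's induction with a single gate case (Lemma 3). Hardness then follows from the definition of $\mathbf{NC}^1$.

## 2 Theoretical Analysis

We study the problem of Liu and Lee (2026).

**Definition 1 (Visual Entity Tracking, $\mathrm{TRACK}_k$).** Fix $k$, an $H\times W$ grid, and a speed bound $d$. An instance is a video $(F_0,\dots,F_T)$ over a fixed finite set of pixel values, showing $k$ identical objects and satisfying two conditions.

1. **Localization.** A fixed procedure recovers the set of $k$ object centers, which are grid points, from each frame.
2. **Continuity.** In $L_1$ distance, an object travels at most $d$ from one frame to the next, and distinct centers in a frame are more than $2d$ apart.

Rank the centers of $F_0$ and of $F_T$ lexicographically, and let $\pi(i)$ be the final rank of the object with initial rank $i$. The question is whether $\pi$ is the identity.

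As in the original result, the constants must leave room for motion: on a one-row grid, for example, objects cannot pass each other. We allow any $d\ge1$, let $L$ be the least integer exceeding $2d$, and take any $H,W\ge kL$.

**Theorem 1 (Liu and Lee, 2026).** *$\mathrm{TRACK}_k$ is $\mathbf{NC}^1$-complete under $\mathbf{AC}^0$ many-one reductions for every fixed $k\ge5$.*

*Proof Sketch.* An object's next position is the nearest center in the next frame. Tracking is therefore a composition of maps on a fixed finite set, which takes logarithmic depth (Lemma 1). Conversely, the simultaneous motions
$$(iL,\,iL)\;\longrightarrow\;(\sigma(i)L,\,iL)\;\longrightarrow\;(\sigma(i)L,\,\sigma(i)L)$$
give a clip for any permutation $\sigma$ (Lemma 2). A formula becomes a sequence of such clips that cycles three objects if the formula is true and restores every object otherwise (Lemma 3). Appendix A contains the complete argument. ∎

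The reduction produces only $\pi=\mathrm{id}$ or $\pi=(1\,2\,3)$, and the upper bound computes all of $\pi$. Deciding whether $\pi(1)=1$ is thus also $\mathbf{NC}^1$-complete. This is the question a player faces when a single ball starts under the first cup.

## 3 Related Work

**Entity Tracking.** The closest work is Liu and Lee (2026), who contributed the problem, the theorem, and the only earlier proof we know. Their argument builds on the treatment of chess by Merrill et al. (2024). We retain their balanced composition tree and their plan of concatenating constant-length clips. Later work approaches the shell game experimentally, through external trackers (Yang et al., 2026) or recurrence (Ye et al., 2026). Nearest-neighbor association, used in Lemma 1, is a standard tracking rule.

**Computing with Permutations.** Simulating gates by commutators is the idea of Barrington (1989). Lemma 3 is his argument, written for NAND gates and with 3-cycles in place of 5-cycles. Expressing a 3-cycle as a commutator of two others is the textbook route to the non-solvability of $A_5$. We claim no novelty for either step.

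**Routing on Grids.** Alternating row and column phases is a classical way to route permutations (Baumslag and Annexstein, 1991), also used for robots (Guo and Yu, 2022). Lemma 2 applies this idea in an especially easy case. With one object in each occupied row and column, two phases suffice and no scheduling is needed.

## 4 Limitations and Future Work

Our contribution is a simpler proof of a known theorem. The diagonal clips occupy a square, whereas the original gadgets fit in a thin strip. The theorem does not prescribe a grid shape, and the last remark of Appendix A covers the strip as well. The argument needs five objects, so it gives no lower bound for the three-cup game. We also leave open the smallest grids on which hardness holds.

## 5 Conclusion

The $\mathbf{NC}^1$-completeness of visual entity tracking rests on three elementary facts. The nearest object in the next frame is the correct one, objects on a diagonal can be permuted in two moves, and 3-cycles on five points can evaluate NAND.

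## References

- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.
- D. A. M. Barrington, N. Immerman, and H. Straubing. On uniformity within $\mathrm{NC}^1$. *Journal of Computer and System Sciences*, 41(3):274–306, 1990.
- M. Baumslag and F. Annexstein. A unified framework for off-line permutation routing in parallel networks. *Mathematical Systems Theory*, 24:233–251, 1991.
- T. Guo and J. Yu. Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time. arXiv:2201.08976, 2022.
- T. Liu and W. S. Lee. Can vision-language models solve the shell game? arXiv:2603.08436, 2026.
- W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11:531–545, 2023.
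- W. L. Ruzzo. On uniform circuit complexity. *Journal of Computer and System Sciences*, 22(3):365–383, 1981.
- D. Yang, X. Li, M. Liu, Y. Wang, and Y. Xiong. Ask about the right moment: Training-free object identity reasoning for video-language models. arXiv:2610.31471, 2026.
- D. Ye, J. Xu, W. Zhang, Y. Mei, and V. M. Patel. Recurrent vision language models solve the shell game. arXiv:2611.25210, 2026.

## A Proof of Theorem 1

Maps are composed from left to right, in the order of time. We regard $S_5$ as the subgroup of $S_k$ fixing every index above 5.

**Lemma 1.** *$\mathrm{TRACK}_k$ belongs to $\mathbf{NC}^1$.*

*Proof.* Let $f_t$ send each grid point to the nearest center in $F_t$, with ties broken by a fixed rule. Suppose an object moves from $c$ in $F_{t-1}$ to $c'$ in $F_t$. Then $c'$ is within $d$ of $c$, while every other center of $F_t$ is more than $2d-d=d$ from $c$ by the triangle inequality. Hence $f_t(c)=c'$, and $g=f_1f_2\cdots f_T$ sends each object's first position to its last.

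There are only constantly many possible frames and constantly many maps from the grid to itself. Constant-size circuits therefore compute $f_t$ from $F_t$, compose two maps, and read $\pi$ from $(F_0,g,F_T)$. A balanced tree of compositions gives size $O(T)$ and depth $O(\log T)$. ∎

For hardness, we draw objects as white pixels on black, so localization holds. The *home frame* has its $i$-th center at $(iL,iL)$.

**Lemma 2.** *For every $\sigma\in S_k$ there is a valid video $G(\sigma)$ of $2kL+1$ frames that begins and ends with the home frame and induces $\sigma$.*

*Proof.* Use two phases of $kL$ steps each. In the first, every object $i$ moves horizontally from $(iL,iL)$ to $(\sigma(i)L,iL)$. In the second, it moves vertically to $(\sigma(i)L,\sigma(i)L)$. Objects advance one pixel per step and wait on arrival. Their $y$-coordinates are distinct multiples of $L$ throughout the first phase, and their $x$-coordinates are distinct multiples of $L$ throughout the second. They are therefore always at least $L>2d$ apart. ∎

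A *word* is a sequence of factors $\sigma^z$, where $\sigma\in S_5$ and $z$ is an input bit, a negated input bit, or a constant bit. Formulas may have the same three kinds of leaves.

**Lemma 3.** *For every formula $\varphi$ of binary NAND gates with depth at most $D$, and every 3-cycle $\gamma\in S_5$, there is a word $w(\varphi,\gamma)$ of length at most $5^D$ whose product on each input $x$ is $\gamma^{\varphi(x)}$.*

*Proof.* Write $\gamma=(a\,b\,c)$, let $u,v$ be the other two points, and put $\alpha=(a\,u\,b)$ and $\beta=(a\,v\,c)$. For bits $p,q$,
$$\gamma\,\alpha^{p}\beta^{q}\alpha^{-p}\beta^{-q}=\gamma^{\,1-pq}.\tag{1}$$
If $p=0$ or $q=0$, the factors after $\gamma$ cancel. If $p=q=1$, then
$$\alpha\beta\alpha^{-1}\beta^{-1}=(a\,u\,b)(a\,v\,c)(a\,b\,u)(a\,c\,v)=(a\,c\,b)=\gamma^{-1}.$$

Now induct on $D$, for all $\gamma$ at once. For a leaf $z$, take the word $\gamma^z$. For $\varphi=\mathrm{NAND}(\psi,\chi)$, take
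$$w(\varphi,\gamma)=\gamma\;\,w(\psi,\alpha)\;w(\chi,\beta)\;w(\psi,\alpha^{-1})\;w(\chi,\beta^{-1}).\tag{2}$$
Its product is $\gamma^{\varphi(x)}$ by (1), and its length is at most $1+4\cdot5^{D-1}\le5^D$. ∎

**Theorem 1 (restated).** *$\mathrm{TRACK}_k$ is $\mathbf{NC}^1$-complete under $\mathbf{AC}^0$ many-one reductions for every fixed $k\ge5$.*

*Proof.* Membership is Lemma 1. Let $A\in\mathbf{NC}^1$. Negate its circuit for inputs of length $n$, rewrite it with NAND gates, and unfold it into a formula $\varphi$ of depth $O(\log n)$. By Lemma 3, the word $w(\varphi,(1\,2\,3))$ has polynomial length.

On input $x$, replace each factor $\sigma^z$ by the clip $G(\sigma^z)$ of Lemma 2. The clips meet at the home frame, so together they form a valid video. Its permutation is $(1\,2\,3)^{\varphi(x)}$, which is the identity exactly when $x\in A$. All clips have the same length, so each output bit depends on at most one bit of $x$. In particular, the reduction is in $\mathbf{AC}^0$. ∎

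**Remark (uniformity).** The proof also gives the DLOGTIME-uniform statement. The circuit in Lemma 1 is a balanced tree of fixed components, so it is uniform. For hardness, use the standard description of uniform $\mathbf{NC}^1$ as alternating logarithmic time (Ruzzo, 1981; Barrington et al., 1990). Rewriting the computation tree with NAND gates makes $\varphi$ a complete binary tree of depth $D=O(\log n)$, whose leaf labels are computable from their paths in time $O(\log n)$.

Pad the words recursively with identities to length $8^D$, placing the five parts of (2) in the first five of eight equal blocks. The octal digits of a position then trace a path down $\varphi$, ending at a leaf or a constant factor. A fixed table updates the current 3-cycle at each digit. Every factor, and hence every output bit, is computable in time $O(\log n)$.

**Remark (thin grids).** Only clips for $\sigma\in S_5$ were used, and such clips also exist in the strip used by Liu and Lee. Take a $2\times5$ array of sites with row and column spacings greater than $2d$, and fill its bottom row. Park any further objects more than $2d$ from each other and from the segments joining adjacent sites. An object walking to a vacant adjacent site stays more than $2d$ from all the remaining sites. Four such walks exchange two neighbors: the left object goes up, the right one goes left, and the first goes right and then down. At most ten exchanges realize any $\sigma\in S_5$, and still frames equalize the lengths.
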